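\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\PP}{\mathbf P}
\newcommand{\EE}{\mathbf E}
\newcommand{\cP}{\mathcal P}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\head}[1]{\bigskip\noindent{\bf #1}}

\title{An information distance for strongly mixing observations and optimal detection of switches}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\sloppy\maketitle

\begin{abstract}
We consider hypotheses about the common density of dependent observations when all that is known about the dependence is an upper bound $\theta(r)$ for the strong mixing coefficients. A distance $D_\theta$ is introduced which takes over the role of the squared Hellinger distance. For any two convex hypotheses and any regular rate $\theta$ (polynomial and exponential rates are regular), the minimax number of observations is of order $1/D_\theta$. For an arbitrary rate the two bounds hold with absolute constant factors in front of $\theta$. For regular rates the same distance gives the minimax accuracy of estimation of bounded affine functionals on convex classes.

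Two problems with random switches are then solved. The weight in a mixture of two known densities can be estimated with accuracy $N^{-1/2}$ if and only if $\sum\theta(r)<\infty$. For rare shifts in Gaussian noise under polynomial mixing we find the sharp detection boundary. It is attained by a test that is valid for every symmetric noise density.
\end{abstract}

\section*{1. Introduction}

Brodsky and Darkhovsky (2017) studied samples with the density $(1-\epsilon)f_0+\epsilon f_1$, where $f_0$ is the symmetric density of ordinary observations and $\epsilon$ is the probability of a switch. They did not postulate a Markov mechanism, and described the dependence only by a mixing or weak dependence condition. Their upper bounds for the errors are stated under this condition. Their lower bound, which involves a $\chi^2$-type distance between $f_0$ and $f_1$, concerns independent observations. This leaves a basic question open: how much information about its marginal distribution does a mixing sample contain?

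We begin with what is known. For independent observations, the number of observations needed to separate two convex sets of densities is of the order of their inverse squared Hellinger distance (Le Cam, 1973; Birg\'e, 1984). Donoho and Liu (1991) deduced that the minimax accuracy for an affine functional is its Hellinger modulus of continuity. Ingster (1997) and Donoho and Jin (2004) found the detection boundary for sparse Gaussian mixtures. Arias-Castro and Wang (2017) studied this problem for an unknown symmetric noise, and Hall and Jin (2008, 2010) for correlated Gaussian noise.

For strongly mixing observations there is a precise theory of {\it sums}. It includes the covariance and maximal inequalities of Rio (1993, 1995), the central limit theorem of Doukhan, Massart and Rio (1994), and the exponential inequalities of Merlev\`ede, Peligrad and Rio (2009, 2011). The examples of Davydov (1973), Doukhan, Massart and Rio (1994) and Bradley (1997) show that the conditions for the central limit theorem are sharp. However, an example in which a sum behaves badly does not exclude a better procedure, for instance one that recognizes and thins out clusters of dependent observations. We know of no earlier counterpart of the Le Cam--Birg\'e theorem, that is, of a two-sided bound for all tests, all convex hypotheses and all mixing rates.

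The purpose of this paper is to prove such a theorem and to apply it to the following problems.

\medskip\noindent{\it Testing hypotheses about the marginal density.}
For convex hypotheses and regular rates, the required sample size is of order $1/D_\theta$. The cost of dependence cannot be expressed by an effective sample size, because it depends on where the densities differ. For $\theta(r)=r^{-a}$ the distance is equivalent to a squared Lorentz norm if $a>1$, and to a power of the total variation distance if $a<1$.

\medskip\noindent{\it Estimation of the probability of a switch.}
For known $f_0,f_1$ we find the minimax order of accuracy under every mixing rate. The classical condition $\sum\theta(r)<\infty$ turns out to be necessary for the accuracy $N^{-1/2}$, whatever estimate is used.

\medskip\noindent{\it Detection of rare switches.}
Under polynomial mixing the Ingster--Donoho--Jin boundary is replaced by an explicit family of boundaries indexed by $a$.

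\medskip
Section 2 states the problems. In section 3 we define the distance, bound the errors of a test (theorem 1) and prove the lower bound (theorem 2). Together they give the main result, theorem 3. Theorems 4--6 deal with the calculation of the distance, small error probabilities and estimation. Section 4 is devoted to models with switches. Proofs not given in the text are in the Appendix.

\section*{2. Problems statement}

\subsection*{2.1. Testing}

The observations $x_1,\dots,x_N$ take values in a standard Borel space. They have a common density with respect to a $\sigma$-finite measure $\mu$, which is omitted in integrals. With each density $p$ we associate a class of admissible sequences having this marginal density (see 3.1).

Let $\cP$ and $\cQ$ be nonempty sets of densities. The type 1 error of a test is its largest probability of rejection over all admissible sequences with density in $\cP$. The type 2 error is its largest probability of acceptance over all admissible sequences with density in $\cQ$. Denote by $R_N=R_N(\cP,\cQ)$ the infimum over all tests of the sum of these errors, and put
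$$
N^*=\min\{N:\ R_N\le 1/10\}.
$$

For example, the densities symmetric about zero form a convex hypothesis of no switches. For a given $f_0$ and $H>0$, the mixtures $\sum_j\epsilon_jf_0(x-h_j)$ with any number of classes and $\sum_j\epsilon_jh_j\ge H$ form a convex alternative.

\subsection*{2.2. Estimation}

Let $T$ be a real functional on a class $\mathcal F$ of densities. The minimax accuracy $\rho_N$ is the infimum of those $\rho$ for which some estimate satisfies
$$
\PP\{|\hat T_N-T(p)|>\rho\}\le 1/10
$$
for all $p\in\mathcal F$ and all admissible sequences with density $p$.

\section*{3. Main results}

\subsection*{3.1. Assumptions}

The strong mixing coefficient $\alpha(r)$ is the supremum of $|\PP(AB)-\PP(A)\PP(B)|$ over $i$, $A\in\sigma(x_j,j\le i)$ and $B\in\sigma(x_j,j\ge i+r)$. The coefficient of absolute regularity $\beta(r)$ is the supremum over $i$ of the total variation distance between the joint law of these two parts of the sequence and the product of their laws. Thus $\alpha(r)\le\beta(r)$. Strong mixing is the form of the weak dependence condition of Doukhan and Louhichi (1999) in which all bounded measurable functions are allowed.

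A {\it rate} is a nonincreasing sequence $\theta(r)\in[0,1]$, $r\ge1$, tending to zero. It is known to the statistician. We consider two classes of admissible sequences.

\medskip
{\bf A1.} All sequences, stationary or not, with $\alpha(r)\le\theta(r)$ for all $r$.

{\bf A2.} Strictly stationary sequences with $\beta(r)\le\theta(r)$ for all $r$.

\medskip
Upper bounds will be proved for the larger class A1 and lower bounds for the smaller class A2. {\it Hence every theorem below holds for both classes.}

A rate is called {\it regular} if $\theta(Lr)\le\theta(r)/2$ for some integer $L\ge2$ and all $r$. The rates $r^{-a}$ and $\exp(-\lambda r^\gamma)$ are regular for all $a,\lambda,\gamma>0$. We put
$$
w(u)=\min\{r\ge1:\ \theta(r)\le u\},
$$
so that $w(u)>r$ if and only if $\theta(r)>u$. The quantile function of $|Y|$ is $Q(u)=\inf\{y\ge0:\PP\{|Y|>y\}\le u\}$. The letters $c,C$ denote positive constants, and $\asymp$ denotes two-sided bounds with such constants.

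\subsection*{3.2. Method}

For nonnegative integrable functions put
$$
\chi(p,q)=\int\frac{(p-q)^2}{p+q},\qquad H^2(p,q)=\int(\sqrt p-\sqrt q)^2,
$$
with $0/0=0$. Then $H^2\le\chi\le2H^2$. The functional $\chi$ is convex and subadditive in the pair $(p,q)$.

\head{Definition.} A {\it splitting} of a pair of densities is a representation $p=\sum_{t\ge1}p_t$, $q=\sum_{t\ge1}q_t$ with nonnegative terms. It is {\it $\theta$-admissible} if
$$
\sum_{t>r}\int(p_t+q_t)\le\theta(r)\quad\mbox{for all }r\ge1.
$$
Its {\it cost} is $\sum_t\chi(p_t,q_t)/t$. The distance $D_\theta(p,q)$ is the infimum of the costs of all $\theta$-admissible splittings, and $D_\theta(\cP,\cQ)$ is its infimum over $p\in\cP$, $q\in\cQ$. The same definition applies to multiples $K\theta$ of a rate.

\medskip
One may think of $p_t$ as the part of the distribution that appears in regimes of duration $t$. This part supplies $t$ times less information, and the mixing condition limits the mass of long regimes. The word ``distance'' is used as for the $\chi^2$ distance, without a triangle inequality. Clearly $D_\theta$ is convex in $(p,q)$, does not increase when $\theta$ increases, and satisfies $D_\theta\le D_0=\chi\le2$.

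The test for convex sets $\cP,\cQ$ is constructed as follows.

1) Fix $K\ge1$, put $D'=D_{3K\theta}(\cP,\cQ)$, and introduce the Huber functions
$$
\psi_t(y)=\max_{|e|\le K}\Big(ey-\frac{e^2}{2t}\Big)\ \ge\ \frac12\min(ty^2,K|y|).
$$

2) Let $\mathcal Z$ be the set of triples $z=(p,q,(s_t))$ such that $p\in\cP$, $q\in\cQ$, $s_t\ge0$, $\sum_ts_t=p+q$, and $\sum_{t>r}\int s_t\le\theta(r)$ for all $r\ge1$. Put
$$
\Psi(g,z)=\int g(q-p)-\sum_t\int s_t\psi_t(g).
$$
Choose a function $g$ with $|g|\le1$ that maximizes $\inf_{z\in\mathcal Z}\Psi(g,z)$.

3) Let $Q_p$ be the quantile function of $|g(x_1)|$ under the density $p$. Define
$$
I_p=\int_0^1\min(wQ_p^2,KQ_p)\,du,\qquad
\tau=\sup_{p\in\cP}\Big(\int gp+\frac{I_p}4\Big)+\frac{D'}{32}.
$$

4) Reject $\cP$ if $N^{-1}\sum_{i=1}^Ng(x_i)>\tau$.

\medskip
The idea of obtaining a test from a minimax theorem comes from the independent case; see Birg\'e (1984) and Goldenshluger, Juditsky and Nemirovski (2015).

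\head{Theorem 1.} {\it Let $\theta$ be any rate, let $\cP,\cQ$ be convex, and suppose $D'>0$. Then the maximum in step 2 is attained. For every $N$, the type 1 and type 2 errors of the test are each at most}
$$
\frac{32}K+\frac{2048}{ND'}.
$$

See the Appendix for the proof.

\subsection*{3.3. Optimality}

The next bound applies to all tests, including those that use the order of the observations.

\head{Theorem 2.} {\it Let $\theta$ be any rate and let $\cP,\cQ$ be any hypotheses with $D''=D_{\theta/8}(\cP,\cQ)<1$. Then}
$$
R_N\ge1-\sqrt{1-\exp\{-7ND''-\theta(N)/3\}}\ \ge\ \frac13e^{-7ND''}.
$$

{\bf Proof.} Take $p\in\cP$, $q\in\cQ$ and a $\theta/8$-admissible splitting of cost $d<1$. As in the examples of Doukhan, Massart and Rio (1994), our sequence will stay for a long time at certain values. To obtain the exact marginal density and an arbitrary rate, we use overlapping Poisson regimes, as in Matheron's dead leaves model.

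{\it Construction.} Put $m=\sum_{t\ge2}\int p_t\le1/8$ and $k=-\ln(1-m)/m$, with $k=1$ if $m=0$. Then $1\le k\le1.1$. Consider a Poisson process of regimes $(j,t,y,v)$, where $j\in\mathbb Z$, $t\ge2$, $y$ is a point of the sample space and $v\in[0,1]$. Its intensity is $kt^{-1}p_t(y)\,\mu(dy)\,dv$ for each $(j,t)$. A regime covers the instants $j,\dots,j+t-1$.

Independently, let $y_i^0$, $i\in\mathbb Z$, be i.i.d. with density $p_1/(1-m)$. If no regime covers $i$, put $x_i=y_i^0$. Otherwise let $x_i$ be the value $y$ of the covering regime with the largest $v$.

This sequence is strictly stationary. The number of regimes covering $i$ is Poisson with mean $km$, so it is zero with probability $1-m$. The values of these regimes have density $(p-p_1)/m$ and are independent of the marks $v$. Hence $x_i$ has density $p$.

{\it Mixing.} The expected number of regimes covering both $0$ and $r$ is at most $k\sum_{t>r}\int p_t\le k\theta(r)/8$. Delete these regimes. The resulting sequences on $i\le0$ and on $i\ge r$ are independent, since they use disjoint parts of the Poisson process and of $(y_i^0)$. The deletion changes the joint law, and each of the two marginal laws, by at most $k\theta(r)/8$ in total variation. Therefore $\beta(r)\le3k\theta(r)/8\le\theta(r)$.

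{\it Comparison of the two laws.} Apply the same construction to $(q_t)$, with constants $m',k'$. In both cases the sample is the same function of $y_1^0,\dots,y_N^0$ and of the regimes meeting $[1,N]$. It suffices to bound from below the Hellinger affinity $\mathcal A$ between the two laws of these underlying variables.

For two Poisson processes with finite intensities, the affinity is $e^{-S/2}$, where $S$ is the value of $H^2$ at the intensities. In our case
$$
S=\sum_{t\ge2}\frac{N+t-1}t\,H^2(kp_t,k'q_t).
$$
The derivative of $k$ with respect to $m\in[0,1/8]$ lies in $[0,1]$. Also $m'-m=\int(p_1-q_1)$. By Cauchy's inequality,
$$
(\sqrt k-\sqrt{k'})^2\le(m-m')^2/4\le\chi(p_1,q_1)/2\le d/2.
$$
Hence $H^2(kp_t,k'q_t)\le2.2\,\chi(p_t,q_t)+d\int q_t$. For $t\le N$ we have $(N+t-1)/t\le2N/t$, so these terms contribute at most $5Nd$ to $S$. The terms with $t>N$ contribute at most $2.2\sum_{t>N}\int(p_t+q_t)\le\theta(N)/3$.

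The affinity for one variable $y_i^0$ equals
$$
\frac{(1-m)+(1-m')-H^2(p_1,q_1)}{2\sqrt{(1-m)(1-m')}}\ \ge\ 1-\frac47d\ \ge\ e^{-d}.
$$
Thus $\mathcal A^2\ge\exp\{-7Nd-\theta(N)/3\}$. By Le Cam's inequality, the sum of the errors of any test is at least $1-\sqrt{1-\mathcal A^2}\ge\mathcal A^2/2$. Let $d$ tend to $D''$. Theorem 2 is proved.

\medskip
Theorems 1 and 2 give the main result.

\head{Theorem 3.} {\it Let $\cP,\cQ$ be convex sets of densities.

1) For every rate $\theta$,
$$
\frac1{6\,D_{\theta/8}(\cP,\cQ)}\le N^*\le\frac{10^5}{D_{4000\theta}(\cP,\cQ)}.
$$

2) If the rate is regular, then, with constants depending only on $L$,}
$$
N^*\asymp\frac1{D_\theta(\cP,\cQ)},\qquad R_N\le C\,\big(ND_\theta(\cP,\cQ)\big)^{-c}.
$$

{\bf Proof.} The left inequality in 1) follows from theorem 2 if $D''<1$, and is trivial otherwise. For the right inequality take $K=1280$ and $N=\lceil81920/D'\rceil$ in theorem 1.

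Let $\theta'$ be a positive multiple of a regular rate. In a $2\theta'$-admissible splitting, merge all terms with the same value of $\lceil t/L\rceil$ and use this value as the new index. The new splitting is $\theta'$-admissible, because $2\theta'(Lr)\le\theta'(r)$. By subadditivity, its cost is at most $L$ times the old one. Therefore
\begin{equation}\label{stab}
D_{2\theta'}\le D_{\theta'}\le LD_{2\theta'},
\end{equation}
and 1) gives $N^*\asymp1/D_\theta$. With $K=2^j$, theorem 1 and (\ref{stab}) give
$$
R_N\le2^{6-j}+4096L^{j+2}/(ND_\theta).
$$
If $ND_\theta\ge1$, choose the largest $j$ with $(2L)^j\le ND_\theta$. Otherwise the required bound is trivial. Theorem 3 is proved.

\subsection*{3.4. Calculation of the distance}

Put $\Delta=|p-q|/(p+q)$. Let $\Delta^*(u)$, $0<u<2$, be its nonincreasing rearrangement with respect to the measure $(p+q)\,d\mu$.

\head{Theorem 4.} {\it 1) For every rate,
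$$
D_\theta(p,q)\le J:=\int_0^2\frac{\Delta^*(u)^2}{w(u)}\,du.
$$
If $\int_0^uw\le Auw(u)$ for all $0<u\le2$, then also $D_\theta(p,q)\ge J/(8A)$.

2) With constants depending only on the rate,}
$$
D_\theta(p,q)\asymp\begin{cases}
\int_0^2\Delta^*(u)^2\ln^{-1/\gamma}(4/u)\,du,&\theta(r)=\exp(-\lambda r^\gamma),\\[1mm]
\int_0^2\Delta^*(u)^2u^{1/a}\,du,&\theta(r)=r^{-a},\ a>1,\\[1mm]
\big(\int|p-q|\big)^{1+1/a},&\theta(r)=r^{-a},\ a<1.
\end{cases}
$$

\head{Example.} Consider binary observations with success probabilities $1/2$ against $1/2+n^{-1/2}$, and $0$ against $1/n$. Both problems need of order $n$ independent observations. Under geometric mixing they need of order $n$ and $n\ln n$ observations, respectively. Under the rate $r^{-a}$, $a>1$, they need of order $n$ and $n^{1+1/a}$.

\subsection*{3.5. Generalizations: small error probabilities}

Voting over suitably spaced blocks gives the order of the error exponent.

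\head{Theorem 5.} {\it Let $\cP,\cQ$ be convex, $N\ge2$ and $D=D_\theta(\cP,\cQ)\le c_0$. Here $c_0>0$ and the constants below depend only on the rate.

1) Let $\theta(r)=r^{-a}$, $a>0$, or $\theta(r)=\exp(-\lambda r^\gamma)$, $0<\gamma<1$. Then
$$
ce^{-CE_N}\le R_N\le Ce^{-cE_N},\qquad E_N=\min\{ND,\ \ln(1/\theta(N))\}.
$$

2) Let $\theta(r)=e^{-\lambda r}$. Then}
$$
ce^{-CND}\le R_N\le C\exp\big(-c\min\{ND,\ N/\ln N\}\big).
$$

In case 2) the two exponents have the same order when $D\le1/\ln N$. For larger $D$ we do not prove a matching lower bound.

\subsection*{3.6. Generalizations: estimation of functionals}

The theorem of Donoho and Liu (1991) extends to mixing observations, with $D_\theta$ in place of the squared Hellinger distance.

\head{Theorem 6.} {\it Let the rate be regular, let $\mathcal F$ be convex, and let $T$ be affine and bounded on $\mathcal F$. Put
$$
\omega(\eta)=\sup\{|T(p)-T(q)|:\ p,q\in\mathcal F,\ D_\theta(p,q)\le\eta\}.
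$$
Then $\rho_N\asymp\omega(1/N)$, with constants depending only on $L$.}

\section*{4. Models with switches}

As before, only the marginal density and the mixing rate of the observations are specified.

\subsection*{4.1. Probability of a switch}

Let $f_0\ne f_1$ be known densities, and let $f_\epsilon=(1-\epsilon)f_0+\epsilon f_1$ with an unknown $\epsilon\in[0,1/2]$. Define
$$
\Sigma(\delta)=1+\sum_{r:\,\theta(r)>\delta}\theta(r),\qquad
\delta_N=\inf\{\delta>0:\ N\delta^2\ge\Sigma(\delta)\}.
$$

\head{Theorem 7.} {\it For every rate, the minimax accuracy of estimation of $\epsilon$ satisfies $\rho_N\asymp\delta_N$, with constants depending only on $\int|f_1-f_0|$. In particular, $\rho_N=O(N^{-1/2})$ if and only if $\sum\theta(r)<\infty$.}

\medskip
For $\theta(r)=r^{-a}$ the accuracy is of order $N^{-1/2}$ if $a>1$, $(\ln N/N)^{1/2}$ if $a=1$, and $N^{-a/(a+1)}$ if $a<1$.

\subsection*{4.2. Rare switches in mean}

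Let $\theta(r)=r^{-a}$, $a>0$, and put $\nu=a/(a+1)$, $\kappa=\max(0,1-1/a)$. Under $H_0$ the density is arbitrary and symmetric about an unknown point. Under $H_1$ it equals
$$
f(x)=(1-\epsilon)\phi(x)+\epsilon\phi(x-h),\qquad\epsilon=N^{-b},\quad h=\sqrt{2\ell\ln N},
$$
where $\phi$ is the standard normal density and $b,\ell>0$ are fixed. Define
$$
b^*(\ell)=\begin{cases}
\dfrac12+\dfrac{a-1}{a+1}\,\ell,&a>1,\ \ell\le1/(4\nu),\\[2mm]
\nu-(\sqrt\nu-\sqrt\ell)^2,&a>1,\ 1/(4\nu)\le\ell\le\nu,\\[1mm]
\nu,&a\le1\mbox{ or }\ell\ge\nu.
\end{cases}
$$

Following an idea of Doksum, Fenstad and Aaberge (1977), we compare sums of opposite quantiles.

1) Put $\zeta(u)=(\sqrt{u^\kappa/N}+N^{-\nu})\ln^2N$. Let $\mathcal U$ be the set of $u=2^{-j}$, $j\ge1$, with $\zeta(u)\le u/4$.

2) With the empirical quantile function $F_N^{-1}$, compute
$$
S^\pm(u)=F_N^{-1}(u\pm\zeta(u))+F_N^{-1}(1-u\pm\zeta(u)),\qquad u\in\mathcal U.
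$$

3) Reject $H_0$ if $S^-(u)>S^+(u')$ for some $u,u'\in\mathcal U$.

This test uses neither $b$, $\ell$ nor the noise density. It is invariant under changes of location and scale.

\head{Theorem 8.} {\it The type 1 error of this test is at most $C(a)/\ln N$ for $N\ge3$. If $b<b^*(\ell)$, its type 2 error tends to zero. If $b>b^*(\ell)$, then $R_N(\{\phi\},\{f\})\to1$, so all tests fail even when both densities are known.}

\medskip
As $a\to\infty$, the function $b^*$ tends to the boundary of Ingster (1997) and Donoho and Jin (2004). For $a\le1$ it does not depend on $\ell$.

\section*{Conclusion}

For convex hypotheses and regular mixing rates, the information in a strongly mixing sample is measured, up to constants, by $ND_\theta$. A test based on one bounded additive statistic attains this order. Stationary sequences with randomly placed regimes show that no other test can improve it. For arbitrary rates the same bounds hold after multiplying the rate by absolute constants. From these results we obtained the minimax accuracy for bounded affine functionals and for the weight of a mixture of known densities, and the detection boundary for rare Gaussian switches under polynomial mixing.

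The mixing rate is assumed known throughout. Our upper bounds do not cover the forms of weak dependence that control only Lipschitz functions.

\section*{Appendix. Proofs of theorems}

We use three known facts.

(F1) (Rio, 1993.) If the strong mixing coefficient between bounded variables $U,V$ is at most $\alpha\le1$, then $|\Cov(U,V)|\le4\int_0^\alpha Q_UQ_V\,du$, where $Q_U,Q_V$ are the quantile functions of $|U|,|V|$.

(F2) (Fan, 1953.) Let $\mathcal G$ be a compact convex set and $\mathcal Z$ a convex set. If a real function $\Psi(g,z)$ is concave and upper semicontinuous in $g$ and convex in $z$, then $\max_g\inf_z\Psi=\inf_z\max_g\Psi$.

(F3) Let $G\ge0$ be a function on a space with a finite measure $\Lambda$, and let $G^*$ be its nonincreasing rearrangement. Let $\pi(x,\cdot)$ be the uniform distribution on the possibly degenerate interval $[\Lambda\{G>G(x)\},\Lambda\{G\ge G(x)\}]$. The kernel $\pi$ carries $\Lambda$ to Lebesgue measure, and $G^*(u)=G(x)$ for $\Lambda(dx)\pi(x,du)$-almost all $(x,u)$.

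\medskip
We first prove a variant of the inequality of Rio (1995), using his truncation at a quantile.

\head{Lemma.} {\it Let $Y_i$ be bounded and identically distributed, with $\alpha(r)\le\theta(r)$. Let $Q$ be the quantile function of $|Y_1|$, let $K>0$, and put $I=\int_0^1\min(wQ^2,KQ)\,du$. Then for $\eta>0$}
\begin{equation}\label{dev}
\PP\Big\{\Big|\frac1N\sum_{i=1}^NY_i-\EE Y_1\Big|\ge\eta\Big\}\le\frac{8I}{K\eta}+\frac{64I}{N\eta^2}.
\end{equation}

{\bf Proof.} We may assume that $Y_1$ is not a.s. zero. Put $v=\inf\{u\in(0,1]:w(u)Q(u)\le K\}$, $M=Q(v)$ and $m=w(v)$. By right continuity, $m$ is finite, $mM\le K$ and $\theta(m)\le v$. Moreover,
$$
I=K\int_0^vQ\,du+\int_v^1wQ^2\,du.
$$
Let $\bar Y_i=\max(-M,\min(Y_i,M))$. Let $\mathfrak F_j=\sigma(Y_1,\dots,Y_j)$, which is trivial for $j\le0$. Put
$$
Z_i=\bar Y_i-\EE(\bar Y_i|\mathfrak F_{i-m}),\qquad A_i=\EE(\bar Y_i|\mathfrak F_{i-m})-\EE\bar Y_i.
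$$
By (F1), $\EE|A_i|=\Cov(\operatorname{sign}A_i,\bar Y_i)\le4Mv$. Hence
$$
\EE|Y_i-\EE Y_i-Z_i|\le2\int_0^v(Q-M)\,du+4Mv\le4I/K.
$$

For $j\ge i$ we have $\EE Z_iZ_j=\EE\bar Y_iZ_j$. This is zero if $j-i\ge m$. In general it equals $\Cov(\bar Y_i,\bar Y_j)-\EE\bar Y_iA_j$, and $|\EE\bar Y_iA_j|\le4M^2v$. Apply (F1) and sum over $|j-i|<m$:
\begin{align*}
\frac1N\EE\Big(\sum_{i=1}^NZ_i\Big)^2&\le8\int_0^1\min(w,m)\min(Q,M)^2du+8mM^2v\\
&=16mM^2v+8\int_v^1wQ^2du\ \le\ 16I.
\end{align*}
In the last step we used $mM^2v\le KMv\le K\int_0^vQ\,du$. The inequalities of Markov and Chebyshev at the level $\eta/2$ now give (\ref{dev}).

\head{Theorem 1. Proof.}

The main step is to show that
\begin{equation}\label{key}
\sup_{|g|\le1}\Psi(g,z)\ge D'/16\quad\mbox{for every }z\in\mathcal Z.
\end{equation}
Fix $z=(p,q,(s_t))$. At each point with $p+q>0$, the function $y\mapsto\sum_ts_t\min(ty,K)$ is continuous and nondecreasing. It vanishes at $0$ and is at least $p+q$ at $1$. Let $y\in[0,1]$ be the smallest number at which it equals $|q-p|$, and put $y=0$ where $p+q=0$. This defines a measurable function $y$. Put
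$$
e_t=\min(ty,K),\qquad g=y\operatorname{sign}(q-p).
$$
Since $\psi_t(g)=e_ty-e_t^2/(2t)$ and $\sum_ts_te_t=|q-p|$, we obtain
\begin{equation}\label{val}
\Psi(g,z)=\sum_t\frac1{2t}\int s_te_t^2.
\end{equation}

We now construct a splitting whose cost is at most $16$ times this value. Recall that $\Delta=|q-p|/(p+q)$. The indices with $e_t<\Delta/2$ contribute at most $|q-p|/2$ to $\sum_ts_te_t$. Hence there is a function $\xi$ with values in $[1,2]$ such that the functions
$$
d_t=\xi s_te_t\,\mathbb I\{e_t\ge\Delta/2\}
$$
have sum $|q-p|$. The functions $b_t=s_t(1-\Delta)/2$ have sum $\min(p,q)$. Thus
$$
p_t=b_t+d_t\mathbb I\{p>q\},\qquad q_t=b_t+d_t\mathbb I\{q>p\}
$$
is a splitting of $(p,q)$. It is $3K\theta$-admissible, because $p_t+q_t\le(1+2K)s_t$. Where $d_t>0$, we have $p_t+q_t\ge s_t(1-\Delta+\Delta/2)\ge s_t/2$. Therefore $\chi(p_t,q_t)\le8\int s_te_t^2$. By (\ref{val}), $D'\le16\Psi(g,z)$, which proves (\ref{key}).

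The unit ball of $L^\infty(\mu)$ is weak-star compact, the set $\mathcal Z$ is convex, and $\Psi$ is finite and affine in $z$. Each nonnegative functional $\int s_t\psi_t(g)$ is the supremum, over functions $e$ with $|e|\le K$, of the weak-star continuous affine functionals $\int s_t(eg-e^2/(2t))$. So $\Psi$ is concave and upper semicontinuous in $g$. By (F2) and (\ref{key}), the function $g$ of step 2 exists, and $\Psi(g,z)\ge D'/16$ for all $z\in\mathcal Z$.

Take any $p\in\cP$, $q\in\cQ$. Let $\pi$ be the kernel (F3) for $|g|$ and the measure $p\,d\mu$, and put
$$
s_t=p\,\pi(\cdot,\{w=t\})+q\,\mathbb I\{t=1\}.
$$
The set $\{w>r\}$ has Lebesgue measure $\theta(r)$, so $(p,q,(s_t))\in\mathcal Z$. For this triple $\sum_t\int s_t\psi_t(g)\ge I_p/2$. Exchanging the roles of $p$ and $q$ in the definition of $s_t$ gives $I_q/2$ instead. Averaging the two resulting inequalities, we get
$$
\int g(q-p)\ge\frac{D'}{16}+\frac{I_p+I_q}4.
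$$
Consequently, for all $p\in\cP$ and $q\in\cQ$,
$$
\tau-\int gp\ge\frac{D'}{32}+\frac{I_p}4,\qquad\int gq-\tau\ge\frac{D'}{32}+\frac{I_q}4.
$$
Apply (\ref{dev}) to $Y_i=g(x_i)$ with $\eta=D'/32+I/4$. Since $\eta\ge I/4$ and $\eta^2\ge D'I/32$, each error is at most $32/K+2048/(ND')$. Theorem 1 is proved.

\head{Theorem 4. Proof.}

1) Let $\pi$ be the kernel (F3) for $\Delta$ and $(p+q)\,d\mu$. The splitting $p_t=p\,\pi(\cdot,\{w=t\})$, $q_t=q\,\pi(\cdot,\{w=t\})$ is $\theta$-admissible and has cost $J$.

Conversely, take any $\theta$-admissible splitting. Put $s_t=p_t+q_t$ and, for $j\ge0$,
$$
\pi_j=\pi(\cdot,(2^{-j-1},2^{-j}]),\qquad c_j=\sum_t\frac1t\int\pi_j\frac{(p_t-q_t)^2}{s_t}.
$$
The cost is at least $\sum_jc_j$. With $u=2^{-j-1}$, Cauchy's inequality gives
$$
u^2\Delta^*(2u)^2\le\Big(\int\pi_j|p-q|\Big)^2\le c_j\sum_tt\int\pi_js_t.
$$
By admissibility and the assumption on $w$,
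$$
\sum_tt\int\pi_js_t\le u+\sum_{r\ge1}\min(u,\theta(r))=\int_0^uw\le4Au\,w(4u).
$$
Hence
$$
c_j\ge\frac{u\,\Delta^*(2u)^2}{4A\,w(4u)}\ge\frac1{8A}\int_{2u}^{4u}\frac{(\Delta^*)^2}w.
$$
Summation over $j$ proves 1).

2) In the first two cases we have $w(u)\asymp\ln^{1/\gamma}(4/u)$ and $w(u)\asymp u^{-1/a}$ on $(0,2]$, so 1) applies. For the third case put $\delta=\int|p-q|$, which we may assume positive. We claim that for every rate
\begin{equation}\label{tv}
\frac{\delta^2}{4\big(2+\sum_{r<w(\delta/2)}\theta(r)\big)}\le D_\theta(p,q)\le\frac\delta{w(\delta)}.
\end{equation}
For the right inequality, give the index $w(\delta)$ to the parts $(p-q)_+$ and $(q-p)_+$, and the index $1$ to the common part. This splitting is admissible, since $\theta(r)>\delta$ for $r<w(\delta)$.

For the left inequality put $m=w(\delta/2)$. In an admissible splitting the indices $t>m$ carry mass at most $\delta/2$. So $\sum_{t\le m}\int|p_t-q_t|\ge\delta/2$. Now use Cauchy's inequality and the bound $\sum_{t\le m}t\int s_t\le2+\sum_{r<m}\theta(r)$.

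For $\theta(r)=r^{-a}$, $a<1$, both sides of (\ref{tv}) are of order $\delta^{1+1/a}$. Theorem 4 is proved.

\head{Theorem 5. Proof.}

{\it Upper bounds.} We may assume $D>0$. By theorem 3, there is a test with both errors at most $0.11$ that uses $N^*\le C/D$ observations. We repeat it on blocks arranged in a Cantor-type set, a device taken from Merlev\`ede, Peligrad and Rio (2009).

A layout of level $0$ is one block of length $N^*$. A layout of level $j+1$ consists of two layouts of level $j$ separated by $g_j=w(e^{-6\cdot2^j})$ unused observations. A layout of level $k$ has $2^k$ blocks and total length
$$
2^kN^*+G_k,\qquad G_k=\sum_{j<k}2^{k-1-j}g_j.
$$

Let $S$ be the number of wrong decisions in a layout of level $j$. Let $M_j\ge1$ be the supremum of $\EE e^{2S}$ over its positions and over admissible sequences. For bounded nonnegative $U,V$ with mixing coefficient $\alpha$, integration over level sets gives $\Cov(U,V)\le\alpha\|U\|_\infty\|V\|_\infty$. Therefore
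$$
M_0\le1+0.11(e^2-1),\qquad M_{j+1}\le M_j^2+e^{4\cdot2^j}e^{-6\cdot2^j}.
$$
It follows that
$$
2^{-k}\ln M_k\le\ln M_0+\sum_{j\ge0}2^{-j-1}e^{-2^{j+1}}<2/3.
$$
So the majority vote at level $k$ is wrong with probability at most $e^{-2^k}M_k\le e^{-2^k/3}$.

For the polynomial, stretched exponential and geometric rates, $G_k$ is at most $e^{C2^k}$, $C2^{k/\gamma}$ and $Ck2^k$, respectively. Let $E$ be the minimum appearing in the upper bound of the theorem. If $c$ is small enough, every layout with $2^k\le cE$ has length at most $N$. Take the largest such $k\ge0$. If there is none, the bound is trivial.

{\it Lower bounds.} For small $c_0$, theorem 2 and (\ref{stab}) give $R_N\ge e^{-CND}/3$. Also, by (\ref{tv}), there is a pair $p\in\cP$, $q\in\cQ$ with $\int|p-q|\le1$, that is, with $\int\min(p,q)\ge1/2$.

Apply the construction of theorem 2 with $m=\theta(2N)/16$, $p_{2N}=mp$, $p_1=(1-m)p$, and likewise for $q$. The expected number of regimes meeting $[1,N]$ is at most $1$. The expected number covering all of $[1,N]$ is at least $m/2$. So with probability at least $m/(2e)$ exactly one regime meets this interval, and it covers it. On this event the sample is $(y,\dots,y)$, where $y$ has density $p$ or $q$. Hence
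$$
R_N\ge\frac m{2e}\int\min(p,q)\ge c\,\theta(2N)\ge c'\theta(N)^2.
$$
Together, the two lower bounds give the assertion. Theorem 5 is proved.

\head{Theorem 6. Proof.}

By convexity, $D_\theta(p,p+(q-p)/A)\le D_\theta(p,q)/A$ for $A\ge1$. Since $T$ is affine,
\begin{equation}\label{mod}
\omega(A\eta)\le A\omega(\eta),\qquad A\ge1.
\end{equation}

Let $c=1/(20L^3)$. If $D_\theta(p,q)\le c/N$, then theorem 2 and (\ref{stab}) give $R_N(\{p\},\{q\})>1/5$. An estimate with accuracy less than $|T(p)-T(q)|/2$ would give a test with sum of errors at most $1/5$. Thus $\rho_N\ge\omega(c/N)/2\ge c\,\omega(1/N)/2$.

For the upper bound we adapt the search procedure of Donoho and Liu (1991). Fix $A\ge1$ and $\rho>\omega(A/N)$. For integers $n$ and $k\ge0$, consider the convex hypotheses
$$
\{T\le n2^k\rho\}\quad\mbox{and}\quad\{T\ge(n+1)2^k\rho\}.
$$
By (\ref{mod}), their distance is at least $2^kA/N$. By theorem 3, some test rejects one of the two, and rejects a true one with probability at most $C(2^kA)^{-c}$. If one hypothesis is empty, the test rejects that one.

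Call $[2i,2i+4]\cdot2^k\rho$, $i\in\mathbb Z$, the intervals of level $k$. Start with an interval of a large level that contains the range of $T$. Given an interval of level $k\ge0$, apply the two tests with $n=2i+1$ and $n=2i+2$. If neither rejects a true hypothesis, they place $T(p)$ in one of
$$
[2i,2i+2]\cdot2^k\rho,\qquad[2i+1,2i+3]\cdot2^k\rho,\qquad[2i+2,2i+4]\cdot2^k\rho.
$$
These are intervals of level $k-1$. Continue down to level $-1$, where the length is $2\rho$, and take the midpoint.

At each level at most three intervals contain $T(p)$, and they are not random. So the error exceeds $\rho$ with probability at most $6C\sum_{k\ge0}(2^kA)^{-c}$. This is less than $1/10$ for a large $A=A(L)$. Hence $\rho_N\le\omega(A/N)\le A\omega(1/N)$. Theorem 6 is proved.

\head{Theorem 7. Proof.}

The function $\Sigma$ is nonincreasing, and $N^{-1/2}\le\delta_N\le1$.

For the upper bound take $\delta=2\delta_N$ and $Y_i=\mathbb I\{f_1(x_i)>f_0(x_i)\}$. The expectation of $Y_i$ is a known affine function of $\epsilon$ with slope $\frac12\int|f_1-f_0|$. In the lemma take $K=N\delta$. Then
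$$
I\le\int_0^1\min(w,K)\,du\le K\delta+\Sigma(\delta)\le2N\delta^2.
$$
So the mean of the $Y_i$ deviates by $A\delta$ or more with probability at most $16/A+128/A^2$. This gives $\rho_N\le C\delta_N$.

For the lower bound take $\delta=\delta_N/2$, so that $N\delta^2<\Sigma(\delta)$. For $1\le t\le w(\delta)$, let $m_t$ be the measure of $\{u\in(0,1):\min(w(u),w(\delta))=t\}$. Then
$$
\sum_tm_t=1,\qquad\sum_{t>r}m_t\le\theta(r),\qquad\sum_ttm_t=\Sigma(\delta)\ge\delta w(\delta).
$$
Put $\eta_t=\delta t/(4\Sigma(\delta))\le1/4$ and
$$
p_t=\frac{m_t}{16}f_{1/4},\qquad q_t=\frac{m_t}{16}f_{1/4+\eta_t},
$$
and add $\frac{15}{16}f_{1/4}$ to both $p_1$ and $q_1$. This is a $\theta/8$-admissible splitting of $(f_{1/4},f_{1/4+\delta/64})$. Since $f_{1/4}\ge|f_1-f_0|/4$, we have $\chi(f_{1/4},f_{1/4+\eta})\le8\eta^2$. So the cost is at most
$$
\frac12\sum_t\frac{m_t\eta_t^2}t=\frac{\delta^2}{32\Sigma(\delta)}<\frac1{32N}.
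$$
By theorem 2, $R_N>1/5$ for this pair. Hence $\rho_N\ge\delta/128$.

Finally, $\delta_N=O(N^{-1/2})$ if and only if $\Sigma$ is bounded, that is, if and only if $\sum\theta(r)<\infty$. Theorem 7 is proved.

\head{Theorem 8. Proof.}

Put $V(z)=\min\{\nu,(1+\kappa z)/2\}$. On $[0,\nu]$ this function equals $\nu$ if $a\le1$, and $(1+\kappa z)/2$ if $a>1$. In both cases $V(z)>z$ for $z<\nu$. Maximization with respect to $\sqrt z$ gives
\begin{equation}\label{bd}
b^*(\ell)=\max_{0\le z\le\nu}\big\{V(z)-(\sqrt z-\sqrt\ell)_+^2\big\}.
\end{equation}
For $a>1$ the maximum is attained at $\sqrt z=\min(2\nu\sqrt\ell,\sqrt\nu)$.

Let $F$ and $F_N$ be the marginal and empirical distribution functions. If $u\in\mathcal U$ and $\min(F(x),1-F(x))\le2u$, then
\begin{equation}\label{band}
\PP\{|F_N(x)-F(x)|\ge\zeta(u)\}\le C/\ln^2N.
\end{equation}
Indeed, apply the lemma to the indicator of the smaller tail, with $\eta=\zeta(u)$ and $K=N\zeta(u)$. The bound (\ref{dev}) becomes $72I/(N\zeta(u)^2)$. Here $I\le Cu^\kappa$ if $a>1$, $I\le C\ln N$ if $a=1$, and $I\le CK^{1-a}$ if $a<1$. Each case gives (\ref{band}).

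{\it Type 1 error.} Let the density be symmetric about $m$. For each $u\in\mathcal U$ choose $y_u$ with $F(m-y_u)=u$, so that $F(m+y_u)=1-u$. The set $\mathcal U$ has at most $\log_2N$ elements. By (\ref{band}), with probability at least $1-C/\ln N$ we have $|F_N-F|<\zeta(u)$ at all the points $m\pm y_u$. On this event $S^-(u)\le2m\le S^+(u)$ for every $u\in\mathcal U$, and the test accepts $H_0$.

{\it Type 2 error.} Let $b<b^*(\ell)$. By (\ref{bd}) and continuity, there is $z\in(0,\nu)$ such that
$$
\sigma:=b+(\sqrt z-\sqrt\ell)_+^2<V(z).
$$
Note that also $\sigma<b+z$. Choose $u=2^{-j}\asymp N^{-z}$. Then $\zeta(u)=N^{-V(z)+o(1)}$, so $u$ and $1/2$ belong to $\mathcal U$ for large $N$. Define $y,y',\eta$ by
$$
F(-y)=u-2\zeta(u),\quad F(y')=1-u-2\zeta(u),\quad F(\eta)=\tfrac12+2\zeta(\tfrac12).
$$
By (\ref{band}), with probability tending to one we have $S^-(u)\ge y'-y$ and $S^+(1/2)\le2\eta$. It remains to check that $y'>y+2\eta$, that is,
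\begin{equation}\label{gap}
1-F(y+2\eta)-F(-y)>4\zeta(u).
\end{equation}

Let $\Phi$ be the standard normal distribution function. From $(1-\epsilon)\Phi\le F\le\Phi$ we obtain $0<\eta\le C(\epsilon+\zeta(1/2))$ and $\Phi(-y)\asymp u$. Hence $y\sim\sqrt{2z\ln N}$ and $\phi(y)=uN^{o(1)}$. The left side of (\ref{gap}) is at least
$$
\epsilon\Phi(h-y-2\eta)-2\eta\phi(y)-\epsilon\Phi(-y).
$$
The first term is $N^{-\sigma+o(1)}$. Since $u\zeta(1/2)\le\zeta(u)$, the two subtracted terms are at most $N^{o(1)}(N^{-b-z}+\zeta(u))$. As $\sigma<\min(b+z,V(z))$, inequality (\ref{gap}) holds for large $N$.

{\it Lower bound.} Let $b>b^*(\ell)$. By theorem 2 and (\ref{stab}), it suffices to show that $ND_\theta(\phi,f)\to0$. If $a\le1$, then $b>\nu$, and (\ref{tv}) gives $ND_\theta\le N(2\epsilon)^{1/\nu}\to0$.

Let $a>1$. By theorem 4, $D_\theta\le\int_0^2\Delta^*(u)^2u^{1/a}du$. Take $u=N^{-z}\le1$, and put $G=\pi(\cdot,(0,u))$ with the kernel $\pi$ from the proof of theorem 4. Then $0\le G\le1$ and $\int G\phi\le u$. H\"older's inequality gives
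$$
\int G(x)\phi(x-h)\,dx\le\inf_{s\ge1}u^{1-1/s}e^{(s-1)h^2/2}=N^{-(\sqrt z-\sqrt\ell)_+^2}.
$$
Therefore
$$
u\Delta^*(u)\le\int G|f-\phi|\le2N^{-b-(\sqrt z-\sqrt\ell)_+^2}.
$$
Put $u_0=N^{-\nu}/\ln N$. By (\ref{bd}),
$$
N\int_{u_0}^1\Delta^*(u)^2u^{1/a}du=N\int_{u_0}^1(u\Delta^*(u))^2u^{-\kappa}\frac{du}u\le N^{2(b^*(\ell)-b)+o(1)}\to0.
$$
On $(0,u_0)$ we have $\Delta^*\le1$, so the contribution is at most $Nu_0^{1/\nu}\to0$. On $(1,2)$ we have $\Delta^*\le2\epsilon$, so the contribution is at most $CN\epsilon^2$. This tends to zero because $b>1/2$. Theorem 8 is proved.

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Arias-Castro E., Wang M. (2017). Distribution-free tests for sparse heterogeneous mixtures. {\it TEST} 26; arXiv:1308.0346.

Birg\'e L. (1984). Sur un th\'eor\`eme de minimax et son application aux tests. {\it Probab. Math. Statist.} 3.

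Bradley R.C. (1997). On quantiles and the central limit question for strongly mixing sequences. {\it J. Theoret. Probab.} 10.

Brodsky B.E., Darkhovsky B.S. (2017). Models with varying structure. arXiv:1710.10885.

Davydov Yu.A. (1973). Mixing conditions for Markov chains. {\it Theory Probab. Appl.} 18.

Doksum K.A., Fenstad G., Aaberge R. (1977). Plots and tests for symmetry. {\it Biometrika} 64.

Donoho D., Jin J. (2004). Higher criticism for detecting sparse heterogeneous mixtures. {\it Ann. Statist.} 32.

Donoho D., Liu R. (1991). Geometrizing rates of convergence, II. {\it Ann. Statist.} 19.

Doukhan P., Louhichi S. (1999). A new weak dependence condition and applications to moment inequalities. {\it Stochastic Process. Appl.} 84.

Doukhan P., Massart P., Rio E. (1994). The functional central limit theorem for strongly mixing processes. {\it Ann. Inst. H. Poincar\'e Probab. Statist.} 30.

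Fan K. (1953). Minimax theorems. {\it Proc. Nat. Acad. Sci. USA} 39.

Goldenshluger A., Juditsky A., Nemirovski A. (2015). Hypothesis testing by convex optimization. {\it Electron. J. Statist.} 9.

Hall P., Jin J. (2008). Properties of higher criticism under strong dependence. {\it Ann. Statist.} 36.

Hall P., Jin J. (2010). Innovated higher criticism for detecting sparse signals in correlated noise. {\it Ann. Statist.} 38.

Ingster Yu.I. (1997). Some problems of hypothesis testing leading to infinitely divisible distributions. {\it Math. Methods Statist.} 6.

Le Cam L. (1973). Convergence of estimates under dimensionality restrictions. {\it Ann. Statist.} 1.

Merlev\`ede F., Peligrad M., Rio E. (2009). Bernstein inequality and moderate deviations under strong mixing conditions. {\it IMS Collections} 5; arXiv:1202.4777.

Merlev\`ede F., Peligrad M., Rio E. (2011). A Bernstein type inequality and moderate deviations for weakly dependent sequences. {\it Probab. Theory Related Fields} 151; arXiv:0902.0582.

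Rio E. (1993). Covariance inequalities for strongly mixing processes. {\it Ann. Inst. H. Poincar\'e Probab. Statist.} 29.

Rio E. (1995). A maximal inequality and dependent Marcinkiewicz--Zygmund strong laws. {\it Ann. Probab.} 23.
\par}

\end{document}
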